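# The Oversmoothing Depth of Corrected Graph Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing the principal eigenvector from a graph convolution prevents oversmoothing in the two-class contextual stochastic block model (CSBM). We ask how deep such a corrected convolution can go with $L\ge3$ balanced classes, where the expected graph treats all class directions equally. We show that it does oversmooth, and we determine the depth for both the normalized and the unnormalized convolution. The relevant scale $k_0$ is of the order of the square root of the number of edges per class. For fixed $L$, the accuracy of the nearest-center classifier falls on this scale from $1$ to exactly $2/L$, along an explicit random profile. For growing $L$ and sufficiently large degree, there is a cutoff at depth $(\sqrt2-1)k_0\sqrt{\log L}$. Just before it every vertex is classified correctly, and just after it almost none is. The proofs reduce the convolution, simultaneously at all large depths, to the exponential of an $L\times L$ Gaussian matrix.

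## 1 Introduction

Models for node classification usually propagate vertex features through several rounds of graph convolution. A few rounds average out feature noise. Many rounds drive every feature column towards the principal eigenvector of the graph, which is known as oversmoothing [OS20, Ker22]. Wang, Baranwal and Fountoulakis [WBF24] analyzed two convolutions from which this direction has been removed:

$$
\tilde A=\frac{A}{d_{\rm emp}}-\frac{\mathbf 1\mathbf 1^\top}{n},\qquad 
\hat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbf 1\mathbf 1^\top D^{1/2}}{\mathbf 1^\top D\mathbf 1}.
$$

Here $A$ is the adjacency matrix, $D$ is the degree matrix and $d_{\rm emp}$ is the empirical average degree.

For two classes, their error bound decreases with depth and then stays at a floor. For $L$ balanced classes, they note that the second eigenvalue of $\mathbb EA$ has multiplicity $L-1$ and that its eigenspace describes all the classes. Their simulations in this setting show no loss of accuracy. Their multi-class theorem, however, reaches only $O(\sqrt d)$ rounds, where $d$ is the expected degree. We ask how long the correction keeps working.

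The multiplicity is a property of $\mathbb EA$ and not of $A$. By chance, some classes contain more edges than others, and each convolution amplifies those classes slightly more. If classes have $N$ vertices, the relative advantage is about $(Nd)^{-1/2}$ per round, and it compounds. The task is to show that no larger effect intervenes, and to find out what the compounding does to the classifier.

### 1.1 Our Contributions

We define an explicit depth $k_0\asymp\sqrt{Nd}$ for each of the two convolutions and prove the following for $k\ge\log n$ rounds.

- For fixed $L$, classification is exact when $k\ll k_0$. When $k\gg k_0$, exactly two classes are classified correctly. We give the limit law of the accuracy in between.
- For $L\to\infty$, the accuracy drops from $1$ to $0$ at depth $k^*=(\sqrt2-1)k_0\sqrt{\log L}$. If $d\ge L\log n$, exact and partial classification are lost at the same depth.
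- For $L\to\infty$, we find the exponent of the stable rank of the features at every depth. Beyond $2k^*$, almost all normalized feature vectors collapse to the origin.

## 2 Literature review

Oversmoothing of uncorrected convolutions is analyzed in [OS20, Ker22], and for the CSBM [DSMM18] in [WCWJ23]. Centering the features is part of PairNorm [ZA20]. It is understood that repeating a fixed linear convolution eventually leaves only its dominant eigenspace [RL23]; see [SWJS25] for the interaction with centering and normalization. These general statements do not determine the depth in the balanced model, where the relevant eigenvalue gap of the expected graph is zero.

The closest results are two multi-class theorems on partial classification. The first, in [WBF24], treats $\tilde A$ for $k=O(\sqrt d)$. The second, by Chen, Li, Qin and Hou [CLQH26], treats $\hat A$ for fixed $L$ and $k=O(\sqrt{d/\log n})$. Our guarantees reach depths larger by a factor of at least order $\sqrt N$, include exact classification, and come with matching failure results. Baranwal [Bar26] studies the role of depth in the two-class model of bounded degree.

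For perturbations of fixed rank, it is known that a repeated outlier eigenvalue splits according to a small random matrix [CDF09, KY14]; block models are discussed in [Tan18]. We need such a description in operator norm, with growing rank and with degrees down to $\omega(\log n)$. We obtain it from class symmetry, the leave-one-out method [AFWZ20] and the matrix Efron–Stein inequality [PMT16].

The limiting matrix belongs to the Rosenzweig–Porter ensemble [RP60]. Its top eigenvalues were determined by Campbell, Luh and O'Rourke [CLO22], and the eigenvalue statement in Proposition 6.1 is a variant of their result. We also use a decoupling observation of Huang and Landon [HL20], and standard facts about Derrida's random energy model [Der81, Bov06].

## 3 Preliminaries and Model Description

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. A matrix written as $O(a)$ has operator norm at most $Ca$. Constants $C$ depend only on the parameter $\lambda$ below.

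"With high probability" (whp) means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability, as does $o(1)$ in the exponent of a random quantity. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it. In $\mathbb R^L$ we set $\bar u=\mathbf 1/\sqrt L$ and $P=I-\bar u\bar u^\top$.

### 3.1 Contextual Stochastic Block Model

There are $n=LN$ vertices in $L$ classes of size $N$. Let $c(i)$ be the class of vertex $i$, and let $Z\in\{0,1\}^{n\times L}$ be the membership matrix. The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables, with mean $p$ within a class and $q<p$ between classes. Loops are allowed, so that $\mathbb EA$ is block constant, as in [WBF24]. Put

$$
d=N(p+(L-1)q),\qquad \theta=N(p-q),\qquad \lambda=\theta/d .
$$

The feature matrix $X$ is independent of the graph, and its rows are independent with $X_i\sim\mathcal N(\mu_{c(i)},\sigma^2I)$. The centers form a centered regular simplex of side $\Delta$, that is, $\langle\mu_j,\mu_l\rangle=\frac{\Delta^2}{2}P_{jl}$. Directions orthogonal to the centers contain only noise, so we discard them and take the features to have dimension $L-1$.

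For $M\in\{\tilde A,\hat A\}$, let $X^{(k)}=M^kX$. As in [WBF24], each vertex is assigned to its nearest center. This is the class $l$ maximizing the *score* $\langle X^{(k)}_i,\mu_l\rangle$, so the rule is unaffected by rescaling $X^{(k)}$. Let $\mathrm{acc}_k$ be the fraction of vertices classified correctly, with ties counted as errors.

We assume throughout:

- **(A1)** $\lambda\in(0,1)$ is fixed, $p\le1/2$, and $2\le L\le n^{1/3}$.
- **(A2)** $\varepsilon:=\lceil\log L\rceil\sqrt{(\log n)/d}\to0$.
- **(A3)** $\sigma/\Delta=o\big(\sqrt n/(L\sqrt{\log L})\big)$.

## 4 Results and Interpretation

Let $\iota=0$ for $\tilde A$ and $\iota=1$ for $\hat A$. With $p'=p(1-p)$ and $q'=q(1-q)$, define

$$
s^2=2(1-\iota\lambda)^2(p'-q')+\iota\lambda^2Lq',\qquad k_0=\frac{\theta}{s},\qquad \beta^2=\frac{Lq'}{s^2}.
$$

Under (A1) we have $s^2\asymp d/N$ and $\beta\asymp1$. We also define the $L\times L$ random matrix

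$$
\mathcal H_0=\operatorname{diag}(g)+\Xi ,
\tag{1}
$$

where $g\sim\mathcal N(0,I_L)$ and $\sqrt L\,\Xi/\beta$ is an independent GOE matrix. In all statements, $k=k_n\ge\log n$ is an arbitrary deterministic sequence.

**Theorem 4.1.** *Let $L$ be fixed.*

1. *If $k/k_0\to0$, then whp $\mathrm{acc}_k=1$.*
2. *Suppose $k/k_0\to t\in(0,\infty)$ and $\beta\to\beta_0$. Let $\Omega_0=Pe^{tP\mathcal H_0P}$, with $\beta_0$ in place of $\beta$ in (1). Then $\mathrm{acc}_k$ converges in distribution to*
$$
\frac1L\,\#\Big\{j:\ (\Omega_0)_{jj}>\max_{l\ne j}(\Omega_0)_{jl}\Big\}.
$$
*For $L\ge3$, this limit equals $1$ with probability strictly between $0$ and $1$.*
3. *If $k/k_0\to\infty$, then whp $\mathrm{acc}_k=2/L$.*

The two-class model is therefore the only one in which the accuracy never degrades. In the deep limit, the correction gains exactly one class over a constant prediction.

When $p\to0$, the depth scale has a simple form:

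$$
k_0^2\sim\lambda\cdot\frac{Nd}{2}\quad\text{for }\tilde A,\qquad 
k_0^2\sim\frac{2\lambda}{(1-\lambda)(2-\lambda)}\cdot\frac{Nd}{2}\quad\text{for }\hat A .
$$

Here $Nd/2$ is asymptotically the number of edges per class. In this regime the normalized convolution always has the larger depth scale. For the five-class simulation of [WBF24] with $N=500$, $p=0.1$ and $q=0.02$, the definition gives $k_0\approx107$ for $\tilde A$.

With many classes the transition becomes sharp.

**Theorem 4.2.** *Suppose $L\to\infty$ and $d\ge L^{1/5}\log n$. Fix $\eta>0$ and let*
$$
k^*=(\sqrt2-1)\,k_0\sqrt{\log L}.
$$

1. *If $k\le(1-\eta)k^*$, then $\mathrm{acc}_k\to1$ in probability. If also $d\ge L\log n$, then whp $\mathrm{acc}_k=1$.*
2. *If $k\ge(1+\eta)k^*$, then $\mathrm{acc}_k\to0$ in probability.*

The next result describes the features without reference to a classifier.

**Theorem 4.3.** *Suppose $L\to\infty$ and $d\ge L^{1/5}\log n$.*

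1. *If $k/(k_0\sqrt{2\log L})\to x\in[0,\infty)$, then*
$$
\|X^{(k)}\|_F^2\big/\|X^{(k)}\|^2=L^{\max(1-2x,\,0)^2+o(1)} .
$$
2. *If $k\ge2k^*$, there is a set of $n-o_P(n)$ vertices whose rows carry only an $O_P(1/\log L)$ share of $\|X^{(k)}\|_F^2$.*

Rescale $X^{(k)}$ to have unit mean square row norm, as PairNorm does. By part 2, almost all rows then tend to zero. Any readout with bounded Lipschitz constant, however it was trained, gives asymptotically the same output on almost all vertices.

### 4.1 Discussion on our Assumptions

For fixed $L$, (A2) says $d/\log n\to\infty$. Assumption (A3) is weaker than what the multi-class bound of [WBF24] needs in order to give $o(n)$ errors for these centers. It permits $\sigma=0$, so the failures above are caused by the graph alone. The condition $k\ge\log n$ skips the initial rounds, during which feature noise is removed. Simplex centers are, after centering, the orthogonal means used in the simulations of [WBF24].

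Theorems 4.1 and 4.2 concern the nearest-center classifier. For fixed $L$ and $k\gg k_0$, the classes end up at distinct points of a line, where a retrained classifier could still separate them. For growing $L$, Theorem 4.3 constrains retrained readouts, but we make no claim about readouts with unbounded weights.

## 5 Class-Level CSBM

All three theorems follow from a reduction to a problem on $L$ coordinates. From now on, $t=k/k_0$ and $\tau=\sqrt2\,\sigma/(\Delta\sqrt N)$. By (A3), $\tau\sqrt{L\log L}\to0$.

**Proposition 5.1.** *On an enlarged probability space there are random matrices, not depending on $k$, as follows:*

- *$\mathcal H_0$ has the law (1), and $\mathcal H$ is a symmetric $L\times L$ matrix with $\mathcal H\mathbf 1=0$;*
- *$\mathcal E_1\in\mathbb R^{n\times L}$ and $\mathcal E_2\in\mathbb R^{L\times L}$;*
- *$\Gamma$ is a standard Gaussian $L\times L$ matrix, independent of the other four.*

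*They satisfy*
$$
\|\mathcal H-P\mathcal H_0P\|+\|\mathcal E_1\|_{2\to\infty}+N^{-1/2}\|\mathcal E_1\|+\|\mathcal E_2\|=O_P(\varepsilon).
$$
*Moreover, whp, for all $k\ge\log n$, a positive multiple $S$ of the $n\times L$ matrix of scores satisfies*
$$
S=(Z+\mathcal E_1)\,\Omega\,\mathcal T+\mathrm{Rem},\qquad \Omega=Pe^{t\mathcal H},\qquad \mathcal T=I+\mathcal E_2+\tau\Gamma P,
\tag{2}
$$
*with $\|\mathrm{Rem}\|\le n^{-10}\|\Omega\|$.*

Note that $\|\mathcal T-I\|=O_P(\varepsilon+\tau\sqrt L)$.

The difficulty is one of scale. The eigenvalues of $A$ near $\theta$ split by about $\sqrt{d/N}$, whereas $\|A-\mathbb EA\|$ is of order $\sqrt d$. Even the second-order perturbation term is typically much larger than the splitting. However, the expectation of the higher-order terms is invariant under permutations of the classes, so it acts as a scalar on $\mathbf 1^\perp$. Only their fluctuations matter, and we show that these are small. The full proof is in Appendix B.

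**Proof of Theorem 4.1.** By (2), every row of $S/\|\Omega\|$ is uniformly within $o_P(1)$ of the row of $\Omega/\|\Omega\|$ indexed by its class. If $t\to0$, then $\Omega\to P$, which proves part 1.

For the other parts, pass to a subsequence on which $\beta\to\beta_0>0$. The restriction of $P\mathcal H_0P$ to $\mathbf 1^\perp$ has an everywhere positive density on symmetric operators. Hence $\Omega_0$ has a positive density on the positive definite operators on $\mathbf 1^\perp$. Ties $(\Omega_0)_{jj}=(\Omega_0)_{jl}$ have probability zero, and the convergence in part 2 follows.

The top eigenvalue on $\mathbf 1^\perp$ is almost surely simple, and its unit eigenvector $\psi$ has distinct nonzero entries. If $t\to\infty$, then $\Omega/\|\Omega\|=\psi\psi^\top+o_P(1)$. Row $j$ of $\psi\psi^\top$ is maximized at $\arg\max_l\psi_l$ when $\psi_j>0$, and at $\arg\min_l\psi_l$ when $\psi_j<0$. Since $\psi\perp\mathbf 1$, exactly these two classes are correct. This proves part 3.

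Finally, in part 2, both a neighborhood of $P$ and a neighborhood of such a $\psi\psi^\top$ have positive probability. This gives the last claim. ∎

## 6 Partial Classification

In this section and the next, we assume the hypotheses of Theorem 4.2, so $\varepsilon\le L^{-1/10+o(1)}$. Put

$$
b=\sqrt{2\log L},\qquad x=t/b,\qquad x^*=1-1/\sqrt2 .
$$

Then $k=k^*$ corresponds to $x=x^*$.

We first explain the constant. For $x\le1$, the score of a typical vertex for its own class has the order of $L^{-1}\operatorname{tr}\Omega=L^{x^2+o(1)}$. The classes with the largest $g_l$ leak into all other classes, and they produce competing scores of order $L^{-1/2}\|\Omega\|=L^{2x-1/2+o(1)}$. The two exponents meet at $x^*$.

To prove failure, we need to describe this leakage. Let $\mathcal I=\{l:g_l\ge b/2\}$ and let $\mathcal J$ be its complement. Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the ordered entries of $g$, attained at the classes $l_1,l_2,\dots$. Let $E_1\ge E_2\ge\cdots$ be the eigenvalues of $\mathcal H$, with unit eigenvectors $\psi_a$. Call $a$ *high* if $E_a\ge0.55\,b$, and *low* otherwise.

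**Proposition 6.1.** *Parts 1 and 2 below hold whp.*

1. *The matrix with columns $(\psi_a)_{\mathcal J}$, $a$ high, has norm at most $C/b$.*
2. *Uniformly over high $a$, we have $E_a=g_{(a)}+\beta^2/E_a+O(b^{-2})$.*
3. *For each fixed $a$ and a suitable choice of sign,*
$$
\|\psi_a-e_{l_a}\|=o_P(1),\qquad \|(\psi_a)_{\mathcal J}-b^{-1}\Xi_{\mathcal J,l_a}\|=o_P(1/b).
$$

Thus each top eigenvector sits on one class and has a small Gaussian tail on the others. For bounded $x>x^*$, almost every vertex is attracted to one of the top few classes. For $x\to\infty$ only one eigenvector remains, and we compare the entries of its tail. Appendix C proves Proposition 6.1, part 2 of Theorem 4.2, and Theorem 4.3.

## 7 Exact Classification

Below the cutoff we need to control every entry of the class-level matrix.

**Proposition 7.1.** *Suppose $x\to x_0\in[0,x^*)$, and let $\Omega_0=Pe^{tP\mathcal H_0P}$. Then*
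$$
\min_j(\Omega_0)_{jj}\ge L^{x_0^2-o(1)},\qquad \max_{j\ne l}|(\Omega_0)_{jl}|\le L^{2x_0-1/2+o(1)} .
$$

The first bound holds even for the class with the most negative $g_j$, whose direct contribution $e^{tg_j}$ is only $L^{-2x_0+o(1)}$. Its features leave the class, are amplified in other classes, and return. These round trips always contribute with a positive sign, and they give every class the same lower bound on its own score. This is why exact classification lasts as long as partial classification. Appendix D proves Proposition 7.1 and part 1 of Theorem 4.2.

## 8 Conclusion and Future Work

With three or more balanced classes, removing the principal eigenvector postpones oversmoothing to a depth set by the fluctuations of the class edge counts. We determined this depth, the transition at it, and the accuracy beyond it.

Two regimes remain open. The first is $L\to\infty$ with $p/q$ bounded, where $\lambda\to0$ and the GOE part of (1) dominates. The second is $L\to\infty$ with $d$ much smaller than $L^{1/5}$. There, a single edge into a strongly amplified class may decide the label of a vertex, and we do not know whether the accuracy has only one transition.

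## A Linear Algebra and Probability Background

### A.1 Linear Algebra

We use the Weyl and Davis–Kahan inequalities [Ver18], together with two standard facts about symmetric matrices $B_1,B_2$. First, if $B_1\preceq mI$ and $B_2\succeq(m+\delta)I$ with $\delta>0$, then every matrix $\Psi$ satisfies

$$
\|\Psi\|\le\|\Psi B_2-B_1\Psi\|/\delta .
\tag{3}
$$

Second, for $\|\cdot\|_\bullet$ the operator or Frobenius norm,

$$
\|e^{tB_1}-e^{tB_2}\|_\bullet\le t\,\|B_1-B_2\|\max_i\|e^{tB_i}\|_\bullet .
\tag{4}
$$

This follows from Duhamel's formula and Hölder's inequality for Schatten norms.

### A.2 Concentration Inequalities

We use the matrix Bernstein inequality and standard bounds on singular values of Gaussian matrices [Ver18], as well as the following two results.

**Theorem A.1** ([PMT16, Theorem 4.2]). *Let $Q$ be a bounded symmetric matrix function of independent variables. Let $Q^{(e)}$ be obtained by resampling variable $e$, and let $\mathcal V=\frac12\sum_e\mathbb E[(Q-Q^{(e)})^2]$, where the expectation is over the resampled variable only. Then for every integer $r\ge1$,*
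$$
\big(\mathbb E\operatorname{tr}(Q-\mathbb EQ)^{2r}\big)^{1/2r}\le\sqrt{2(2r-1)}\,\big(\mathbb E\operatorname{tr}\mathcal V^r\big)^{1/2r}.
$$

**Theorem A.2** ([Rio09]). *A sum of independent centered variables $\xi_i$, with total variance $v$, can be coupled to a $\mathcal N(0,v)$ variable with mean square error at most $Cv^{-1}\sum_i\mathbb E\xi_i^4$. In particular, the error is at most an absolute constant if $|\xi_i|\le2$.*

### A.3 Other Facts

The following facts about Gaussian extremes are classical; see [Bov06, Chapter 9]. Let $f(x)=x^2$ for $x\le1$ and $f(x)=2x-1$ for $x\ge1$. As $L\to\infty$:

- **(G1)** Whp $\max_l|g_l|\le b$, and $g_{(1)}/b\to1$. For fixed $y\in[0,1)$, we have $\#\{l:g_l\ge yb\}=L^{1-y^2+o(1)}$.
- **(G2)** If $t/b\to x_0<\infty$, then $\sum_le^{tg_l}=L^{1+f(x_0)+o(1)}$.
- **(G3)** For fixed $a$, the gap $b(g_{(a)}-g_{(a+1)})$ converges in law to an exponential variable. Also, $\sum_ae^{-2b(g_{(1)}-g_{(a)})}=O_P(1)$.

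Whp $\|\Xi\|\le C$, and $\|P\operatorname{diag}(g)P-\operatorname{diag}(g)\|\le3\|g\|/\sqrt L\le C$. So each $B\in\{\mathcal H_0,P\mathcal H_0P,\mathcal H\}$ is within $C$ of $\operatorname{diag}(g)$ in norm. When $x\to x_0<\infty$ we have $e^{Ct}=L^{o(1)}$, and Weyl's inequality gives

$$
\|e^{tB}\|=L^{2x_0+o(1)},\qquad \operatorname{tr}e^{tB}=L^{1+f(x_0)+o(1)},\qquad \|e^{tB}\|_F^2=L^{1+f(2x_0)+o(1)} .
\tag{5}
$$

The same holds for $\Omega$, which differs from $e^{t\mathcal H}$ by the removal of one eigenvalue equal to $1$.

## B Proofs in Section 5

Let $V_0$ be an $L\times(L-1)$ orthonormal basis of $\mathbf 1^\perp$. Set $Y=Z/\sqrt N$, $V=YV_0$ and $u=Y\bar u$. Then

$$
A=d\,uu^\top+\theta VV^\top+R,\qquad R=A-\mathbb EA .
$$

Put $r=\lceil\log L\rceil$, $\rho=\varepsilon/\sqrt r$ and $w=\sqrt{d/N}\asymp s$. For $z\in[\theta/2,3\theta/2]$, let $\alpha=\iota z/d$ and

$$
R_z=R-\alpha\operatorname{diag}(R\mathbf 1)=\sum_e\xi_eT_e,\qquad G=(z-R_z)^{-1},\qquad y=zGY .
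$$

The sum is over pairs and loops $e$, with $\xi_e=A_e-\mathbb EA_e$. The deterministic matrix $T_e$ is supported on $e\times e$ and has bounded entries. We write $y_i$ for the $i$th row of $y$.

### B.1 Concentration of the resolvent

**Lemma B.1.** *For each deterministic $z$, with probability at least $1-n^{-10r}$,*
$$
\|R\|+\|R\mathbf 1\|_\infty\le C\rho d,\qquad \|y-Y\|\le C\rho,\qquad \|y-Y\|_{2\to\infty}\le C\rho N^{-1/2}.
$$

*Proof.* Since $\rho d=\sqrt{rd\log n}=o(d)$, the first bound follows from Bernstein's inequality. It implies $\|G\|\le2/z$, and the second bound follows from $y-Y=GR_zY$.

For the third, let $m=\|y\|_{2\to\infty}+N^{-1/2}$. Fix $i$ and let $R^{(i)}=\sum_{e\not\ni i}\xi_eT_e$. Let $y^{(i)}=z(z-R^{(i)})^{-1}Y$ if $\|R^{(i)}\|\le z/2$, and $y^{(i)}=0$ otherwise. This matrix is independent of $(\xi_e)_{e\ni i}$.

The difference $R_z-R^{(i)}$ consists of row and column $i$ of $R_z$ and the diagonal entries $-\alpha\xi_{ij}$. So the first bound gives $\|R^{(i)}\|\le C\rho d$, and

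$$
y-y^{(i)}=(z-R^{(i)})^{-1}(R_z-R^{(i)})y .
$$

Row $i$ of $(R_z-R^{(i)})y$ is $z(y_i-Y_i)$. Row $j\ne i$ is $\xi_{ij}(y_i-\alpha y_j)$, and $\sum_j\xi_{ij}^2\le\|R\|^2$. Hence $\|y-y^{(i)}\|\le Cm$, and so $\|y^{(i)}\|_{2\to\infty}\le Cm$. Now write

$$
z(y_i-Y_i)=\sum_j\xi_{ij}y^{(i)}_j+\sum_j\xi_{ij}(y_j-y^{(i)}_j)-\alpha(R\mathbf 1)_i\,y_i .
$$

By Bernstein's inequality conditionally on $y^{(i)}$, the first sum has norm at most $C\rho d\,\|y^{(i)}\|_{2\to\infty}$, except with probability $n^{-12r}$. The other two terms have norm at most $C\rho d\,m$. A union bound over $i$ gives $\|y-Y\|_{2\to\infty}\le C\rho m$. Since $\rho\to0$, this forces $m\le3N^{-1/2}$. ∎

**Lemma B.2.** *There are a deterministic $z=\theta+O(\rho^2d)$ and a symmetric matrix $K=Y^\top R_zY+O_P(\varepsilon w)$ such that, whp,*
$$
\theta V^\top GV=I+\theta z^{-2}V_0^\top KV_0,\qquad V^\top Gu=z^{-2}V_0^\top K\bar u .
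\tag{6}
$$

*Proof.* Let $\chi$ be the indicator of $\|R\|+\|R\mathbf 1\|_\infty\le\theta/8$, and let $Q=\chi\,Y^\top R_z^2GY$. We always have $\|Q\|\le Cd$. When $\chi=1$,

$$
z^2Y^\top GY=zI+Y^\top R_zY+Q .
\tag{7}
$$

The law of $Q$ is invariant under permutations of the classes. Therefore $\mathbb EQ=\kappa(z)P+\kappa'(z)\bar u\bar u^\top$ for scalars $\kappa,\kappa'$. The function $\kappa$ is continuous, and $|\kappa|\le C\rho^2d$ by Lemma B.1. By the intermediate value theorem, some $z=\theta+O(\rho^2d)$ solves $z^2=\theta(z+\kappa(z))$.

Fix this $z$ and let $K=Y^\top R_zY+Q-\mathbb EQ$. Then (7) gives (6). It remains to bound $Q-\mathbb EQ$.

Work on the event of Lemma B.1, and let primes denote the effect of flipping $A_e$. We still have $\chi'=1$, and $\|y'-y\|=\|G'T_ey\|\le C/(d\sqrt N)$. So $\|y'-Y\|_{2\to\infty}\le C\rho N^{-1/2}$. By (7) and the resolvent identity,

$$
\pm(Q'-Q)=y'^\top T_ey-Y^\top T_eY=(y'-Y)^\top T_ey+Y^\top T_e(y-Y).
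$$

Thus, for every unit vector $v$,

$$
\|(Q'-Q)v\|^2\le\frac CN\sum_{i\in e}\Big(\rho^2(yv)_i^2+((y-Y)v)_i^2\Big).
$$

Resampling flips $A_e$ with conditional probability at most $A_e+\mathbb EA_e$. These numbers sum to at most $3d$ over the $e$ containing any given vertex. So the matrix $\mathcal V$ of Theorem A.1 satisfies

$$
v^\top\mathcal Vv\le\frac{Cd}{N}\big(\rho^2\|yv\|^2+\|(y-Y)v\|^2\big)\le C\rho^2w^2 .
$$

Outside the event of Lemma B.1, $\|\mathcal V\|\le Cn^4$. Since $\rho^2w^2\ge1/n$, we get $\mathbb E\operatorname{tr}\mathcal V^r\le L(C\rho^2w^2)^r$. Theorem A.1 and $L^{1/r}\le e$ now give $\|Q-\mathbb EQ\|=O_P(\sqrt r\rho w)=O_P(\varepsilon w)$. ∎

### B.2 Gaussian approximation

**Lemma B.3.** *For this $z$, we have $\|Y^\top R_zY\|=O_P(w\sqrt r)$. Moreover, the graph can be coupled to $\mathcal H_0$ and a scalar $\nu=O_P(w)$ so that*
$$
V_0^\top Y^\top R_zYV_0=\nu I+sV_0^\top\mathcal H_0V_0+O_P(\varepsilon w).
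$$

*Proof.* Let $W=Y^\top RY$, so that $Y^\top R_zY=W-\alpha\operatorname{diag}(W\mathbf 1)$. The entries of $NW$ on and above the diagonal are independent. Each is a sum of independent centered variables bounded by $2$. Their variances are $N^2q'$ off the diagonal and $(2N^2-N)p'$ on it.

Apply Theorem A.2 to each entry separately. This couples $W$ to a symmetric Gaussian matrix $W^{\rm g}$ with variances $q'$ and $2p'$. The entries of $W-W^{\rm g}$ on and above the diagonal are independent and centered, with variance $O(N^{-2})$. Hence

$$
\|W-W^{\rm g}\|_F+\|(W-W^{\rm g})\mathbf 1\|=O_P(L/N)=O_P(\rho w),
$$

where we used $L^2\le N$. Gaussian tail bounds give $\|W^{\rm g}\|+\|W^{\rm g}\mathbf 1\|_\infty=O_P(w\sqrt r)$. This proves the first claim. It also lets us replace $\alpha$ by $\iota\lambda$ at a cost of $O_P(\varepsilon w)$.

Write $W^{\rm g}=\sqrt{q'}\,\mathsf G+\sqrt{2(p'-q')}\operatorname{diag}(g')$, where $\mathsf G$ is GOE and $g'$ is an independent standard Gaussian vector. Then

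$$
W^{\rm g}-\iota\lambda\operatorname{diag}(W^{\rm g}\mathbf 1)=\sqrt{q'}\,\mathsf G+\operatorname{diag}\Big((1-\iota\lambda)\sqrt{2(p'-q')}\,g'-\iota\lambda\sqrt{q'}\,\mathsf G\mathbf 1\Big).
$$

As in [HL20], orthogonal invariance makes $V_0^\top\mathsf GV_0$ independent of $\mathsf G\mathbf 1$. The latter has covariance $LI+\mathbf 1\mathbf 1^\top$. So the vector on the diagonal has the law of $sg+\nu\mathbf 1$, with $\nu\sim\mathcal N(0,\iota\lambda^2q')$, and it is independent of $V_0^\top\mathsf GV_0$. Compressing by $V_0$ and enlarging the probability space completes the proof. ∎

### B.3 Proof of Proposition 5.1

Let $B=d_{\rm emp}\tilde A$ or $B=d\hat A$, and let $\Lambda=(D/d)^\iota$. On the event of Lemma B.1, $\Lambda=I+O(\rho)$ and $B=\theta VV^\top+O(\rho d)$. So $B$ has $L-1$ eigenvalues equal to $\theta+O(\rho d)$, and the others are $O(\rho d)$. By Davis–Kahan, the eigenspace of the first group has an orthonormal basis $U=V+O(\rho)$.

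Write $BU=UH$, and set $\Phi=\Lambda^{-1/2}U$ and $T=V^\top\Phi=I+O(\rho)$. We claim that

$$
(z-R_z)\Phi=\theta VT+u\zeta^\top-\Lambda\Phi(H-z)
\tag{8}
$$

for a vector $\zeta$ with $\|\zeta\|\le C\rho d$.

- For $\tilde A$, this is the equation $BU=UH$, with $\zeta^\top=(d-d_{\rm emp})u^\top\Phi$.
- For $\hat A$, the columns of $U$ are orthogonal to the null vector $D^{1/2}\mathbf 1$, so $A\Phi=\Lambda\Phi H$. Since $z\Lambda=zI+\alpha\operatorname{diag}(R\mathbf 1)$, we obtain (8) with $\zeta^\top=d\,u^\top\Phi$.

In both cases the bound on $\zeta$ follows from $u^\top V=0$.

*Eigenvalues.* Multiply (8) by $zV^\top G$ and use (6). The terms $zT$ cancel, leaving

$$
(zV^\top G\Lambda\Phi)(H-z)=\frac\theta zV_0^\top KV_0T+\frac1zV_0^\top K\bar u\,\zeta^\top .
$$

The first factor on the left is $I+O(\rho)$. Hence $H-z=V_0^\top KV_0+O(\rho\|K\|)$. With $z_1=z+\nu$, Lemmas B.2 and B.3 give

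$$
H=z_1I+s\big(V_0^\top\mathcal H_0V_0+O_P(\varepsilon)\big),\qquad \|H-z\|=O_P(w\sqrt r).
$$

Define $\mathcal H=k_0V_0\log(H/z_1)V_0^\top$. Then $V_0(H/z_1)^kV_0^\top=Pe^{t\mathcal H}=\Omega$ for every $k$. Expanding the logarithm,

$$
\|\mathcal H-P\mathcal H_0P\|=O_P\big(\varepsilon+\sqrt r\,|\theta/z_1-1|+rw/d\big)=O_P(\varepsilon).
$$

*Eigenvectors.* Multiplying (8) by $G$ gives

$$
\Phi=\frac\theta z\,yV_0T+\frac1z\,y\bar u\,\zeta^\top-G\Lambda\Phi(H-z).
$$

By Lemma B.1, the first two terms add up to $V$, with an error of $O(\rho N^{-1/2})$ in each row. The last term has operator norm $O_P(w\sqrt r/d)=O_P(\rho N^{-1/2})$. Since $\Lambda$ is diagonal, it follows that $\|U-V\|_{2\to\infty}=O_P(\rho N^{-1/2})$.

*Scores.* The score matrix is a positive multiple of $B^kF$. Here $F=(Y+\tau\Gamma_0)P$, and $\Gamma_0$ is an $n\times L$ standard Gaussian matrix independent of everything above. Put

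$$
S=\sqrt N z_1^{-k}B^kF,\qquad \mathcal E_1=\sqrt N(U-V)V_0^\top,\qquad \mathcal E_2=V_0(U-V)^\top YP .
$$

Let $\Gamma=V_0U^\top\Gamma_0+\bar u\gamma^\top$, with $\gamma$ a fresh standard Gaussian vector. Conditionally on the graph and the coupling, $\Gamma$ is standard Gaussian.

Splitting $B^k=UH^kU^\top+B^k(I-UU^\top)$ gives (2), with $\|\mathrm{Rem}\|\le\sqrt N(C\rho)^k\|F\|\,\|\Omega\|$. Whp $\|F\|\le\sqrt n$. Since $\rho\to0$, the remainder is at most $n^{-10}\|\Omega\|$ for all $k\ge\log n$. ∎

## C Proofs in Section 6

### C.1 Proof of Proposition 6.1

Condition on $g$. By (G1), $|\mathcal I|=L^{3/4+o(1)}$. Standard bounds for Gaussian matrices give, whp,

$$
\|\Xi_{\mathcal I\mathcal I}\|+\|\Xi_{\mathcal J\mathcal I}^\top\Xi_{\mathcal J\mathcal I}-\beta^2I\|+\|(\Xi\bar u)_{\mathcal I}\|\le L^{-1/9},
$$

$$
\|\operatorname{diag}(g_{\mathcal J})\,\Xi_{\mathcal J\mathcal I}\|\le C\big(\|g\|+b\sqrt{|\mathcal I|}\big)/\sqrt L\le C .
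$$

We have $P\mathcal H_0P-\mathcal H_0=-\bar u\bar u^\top\mathcal H_0-P\mathcal H_0\bar u\bar u^\top$. Restricted to the columns in $\mathcal I$, this matrix has norm at most $L^{-1/9}+Cb\sqrt{|\mathcal I|/L}$. Together with $\varepsilon\le L^{-1/10+o(1)}$, this shows that whp

$$
\mathcal H_{\mathcal I\mathcal I}=\operatorname{diag}(g_{\mathcal I})+O(L^{-1/11}),\qquad \mathcal H_{\mathcal J\mathcal I}=\Xi_{\mathcal J\mathcal I}+O(L^{-1/11}).
$$

Also $\mathcal H_{\mathcal J\mathcal J}=\operatorname{diag}(g_{\mathcal J})+O(1)$. Hence $\mathcal H_{\mathcal J\mathcal J}\preceq0.51\,bI$ and $\|\mathcal H_{\mathcal J\mathcal J}\mathcal H_{\mathcal J\mathcal I}\|\le C$.

Let $\Psi$ have the high eigenvectors as its columns. Then $\Psi_{\mathcal J}\operatorname{diag}(E_a)-\mathcal H_{\mathcal J\mathcal J}\Psi_{\mathcal J}=\mathcal H_{\mathcal J\mathcal I}\Psi_{\mathcal I}$. Inequality (3) gives part 1.

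For $E\ge0.55\,b$,

$$
(E-\mathcal H_{\mathcal J\mathcal J})^{-1}\mathcal H_{\mathcal J\mathcal I}
=\frac{\mathcal H_{\mathcal J\mathcal I}+(E-\mathcal H_{\mathcal J\mathcal J})^{-1}\mathcal H_{\mathcal J\mathcal J}\mathcal H_{\mathcal J\mathcal I}}{E}
=\frac{\Xi_{\mathcal J\mathcal I}}{E}+O(b^{-2}).
\tag{9}
$$

So the Schur complement of $\mathcal H-E$ on $\mathcal I$ is

$$
\operatorname{diag}(g_{\mathcal I})+(\beta^2/E-E)I+O(b^{-2}).
$$

The eliminated block is negative definite. The Schur complement therefore has the same numbers of positive and zero eigenvalues as $\mathcal H-E$. At $E=E_a$ its $a$th largest eigenvalue is zero, and Weyl's inequality gives part 2.

The vector $(\psi_a)_{\mathcal I}$ lies in the kernel of this Schur complement. So $\|(\operatorname{diag}(g_{\mathcal I})-g_{(a)}I)(\psi_a)_{\mathcal I}\|=O(b^{-2})$. For fixed $a$, (G3) and part 1 then give $\psi_a=\pm e_{l_a}+O_P(1/b)$. Finally, $(\psi_a)_{\mathcal J}$ is the matrix (9) at $E=E_a$ applied to $(\psi_a)_{\mathcal I}$. Since $E_a/b\to1$, part 3 follows. ∎

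### C.2 Proof of Theorem 4.2, part 2

Divide $S$ and $\Omega$ by $\|\Omega\|$. Then $\Omega=\sum_a\omega_a\psi_a\psi_a^\top$, where $\omega_a=e^{t(E_a-E_1)}$ and the sum omits the eigenvector $\bar u$. Whp $E_1\ge0.99\,b$, so every low $a$ has

$$
\omega_a\le L^{-0.88x}.
\tag{10}
$$

With Proposition 6.1, this shows that the rows of $\Omega$ in $\mathcal J$ form a matrix of norm at most $C/b$.

Let $\mathcal J^*$ be the set of vertices whose class is in $\mathcal J$. It has size $n-o_P(n)$. Recall that $\|\mathcal T-I\|=o_P(1/b)$ and $\|\mathcal E_1\|=o_P(\sqrt N/b)$. The remainder in (2) is negligible in every estimate below.

For $v\in\mathbb R^n$ and $h\in\mathbb R^L$, Cauchy–Schwarz gives

$$
\frac1n\sum_i|v_ih_{c(i)}|\le\frac{\|v\|\|h\|}{\sqrt{nL}},\qquad 
\frac1{nL}\sum_{i,l}|v_ih_l|\le\frac{\|v\|\|h\|}{\sqrt{nL}} .
\tag{11}
$$

We apply this to the terms of

$$
S-\mathrm{Rem}=\sum_a\omega_av_ah_a^\top,\qquad v_a=(Z+\mathcal E_1)\psi_a,\qquad h_a=\mathcal T^\top\psi_a .
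$$

Whp $\|v_a\|\le2\sqrt N$ and $\|h_a\|\le2$ for all $a$. Passing to a subsequence, we may assume $x\to x_0\in(x^*,\infty]$.

**Case 1: $x_0<\infty$.** By (11) and (5),

$$
\frac1n\sum_i|S_{i,c(i)}|\le\frac CL\sum_a\omega_a=L^{f(x_0)-2x_0+o(1)} .
$$

Since $x_0>x^*$, the exponent $f(x_0)-2x_0$ is less than $-1/2$. So all but $o_P(n)$ vertices have $|S_{i,c(i)}|\le b^{-2}L^{-1/2}$.

Fix $a$. We have $\mathcal Te_{l_a}=\psi_a+o_P(1)$, and the rows of $\Omega$ in $\mathcal J$ have norm at most $C/b$. Hence

$$
(\Omega\mathcal Te_{l_a})_{\mathcal J}=\omega_a(\psi_a)_{\mathcal J}+o_P(1/b)=\frac{\omega_a}{b}\,\Xi_{\mathcal J,l_a}+o_P(1/b).
$$

It follows that

$$
\frac1n\sum_{i\in\mathcal J^*}\Big(S_{i,l_a}-\frac{\omega_a}{b}\,\Xi_{c(i),l_a}\Big)^2=o_P\Big(\frac1{Lb^2}\Big).
$$

By part 2 of Proposition 6.1 and (G3), $1/\omega_a=O_P(1)$. So, apart from $o_P(n)$ exceptions, every $i\in\mathcal J^*$ with $\Xi_{c(i),l_a}\ge\beta/\sqrt L$ has a score for $l_a$ exceeding its own, and is misclassified.

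Given $g$, the variables $\sqrt L\,\Xi_{j,l_a}/\beta$, $j\in\mathcal J$, $a\le m$, are independent standard Gaussians. Using $a=1,\dots,m$ therefore gives

$$
\mathrm{acc}_k\le\Pr[\mathcal N(0,1)<1]^m+o_P(1).
$$

Since $m$ is arbitrary, $\mathrm{acc}_k\to0$ in probability.

**Case 2: $x\to\infty$.** By part 2 of Proposition 6.1 and (G3), whp $E_1-E_a\ge\frac12(g_{(1)}-g_{(a)})$ for all high $a\ge2$. Using (G3) again,

$$
\sum_{a\ge2\text{ high}}\omega_a\le e^{-(x/2-2)\,b\,(g_{(1)}-g_{(2)})}\sum_ae^{-2b(g_{(1)}-g_{(a)})}=o_P(1).
$$

By (10), the low weights sum to $o(b^{-2})$.

For high $a$, the restrictions of $v_a$ to $\mathcal J^*$ and of $h_a$ to $\mathcal J$ have norms at most $C\sqrt N/b$ and $C/b$. For $a=1$, these restrictions are given by part 3 of Proposition 6.1, up to relative error $o_P(1)$. Set $\gamma_j=\sqrt L\,\Xi_{j,l_1}$ for $j\in\mathcal J$. Given $g$, these are independent $\mathcal N(0,\beta^2)$ variables. Write

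$$
Lb^2S_{il}=\gamma_{c(i)}\gamma_l+\mathrm{err}_{il},\qquad i\in\mathcal J^*,\ l\in\mathcal J .
$$

By (11), the average of $|\mathrm{err}_{il}|$ over all these pairs is $o_P(1)$. So is the average of $|\mathrm{err}_{i,c(i)}|$ over $i\in\mathcal J^*$.

Fix $\delta>0$, and consider the vertices with $\delta\le|\gamma_{c(i)}|\le1/\delta$. Whp, for each such vertex, a fraction at least $c_\delta>0$ of the classes $l\in\mathcal J$ satisfy $\gamma_{c(i)}\gamma_l\ge\gamma_{c(i)}^2+1$. If the vertex is classified correctly, then $|\mathrm{err}_{i,c(i)}|+|\mathrm{err}_{il}|\ge1$ for all those $l$. By the two averages, this happens for only $o_P(n)$ vertices. Letting $\delta\to0$ finishes the proof. ∎

### C.3 Proof of Theorem 4.3

The centers form a regular simplex, so the rows of $S$ are isometric images of the rows of $X^{(k)}$, up to a common factor. All singular values of $(Z+\mathcal E_1)/\sqrt N$ and of $\mathcal T$ are $1+o_P(1)$. Hence $\|S\|\sim\sqrt N\|\Omega\|$ and $\|S\|_F\sim\sqrt N\|\Omega\|_F$. Part 1 follows from (5), since $1+f(2x)-4x=\max(1-2x,0)^2$.

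For part 2, normalize so that $\|\Omega\|=1$. We have $x\ge2x^*>0.585$. By Proposition 6.1 and (10), the rows of $\Omega$ in $\mathcal J$ have total squared norm at most

$$
Cb^{-2}\|\Omega\|_F^2+L^{1-1.76x}\le C'b^{-2}\|\Omega\|_F^2 .
$$

By (2), the rows of $S$ in $\mathcal J^*$ then carry an $O_P(b^{-2})$ share of $\|S\|_F^2$. ∎

## D Proofs in Section 7

### D.1 Proof of Proposition 7.1

We first study $e^{t\mathcal H_0}$. Whp $\|\mathcal H_0\|\le b+C$. Fix $j$. Let $m_j$ be the $j$th diagonal entry of $\mathcal H_0$, let $h$ be the rest of column $j$, and let $\mathcal H'$ be the minor without row and column $j$. Then $h\sim\mathcal N(0,\beta^2I/L)$ is independent of $\mathcal H'$.

Split $e^{t\mathcal H_0}e_j$ into its $j$th entry $\phi(t)$ and its other entries $\varphi(t)$. Jensen's inequality gives $e^{tm_j}\le\phi(t)\le e^{t\|\mathcal H_0\|}$. The differential equation for the exponential gives

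$$
\varphi(t)=\int_0^te^{t_1\mathcal H'}h\;\phi(t-t_1)\,dt_1,\qquad \phi'(t)=m_j\phi(t)+h^\top\varphi(t).
\tag{12}
$$

*Off-diagonal entries.* Let $v$ be deterministic with $\|v\|\le1$. Given $\mathcal H'$, the variable $e^{-t_1\|\mathcal H'\|}\,v^\top e^{t_1\mathcal H'}h$ is a centered Gaussian of variance at most $\beta^2/L$. Apply Minkowski's inequality and then Markov's inequality with moment $\lceil\log L\rceil$. With probability at least $1-L^{-3}$,

$$
\int_0^te^{-t_1\|\mathcal H'\|}\,|v^\top e^{t_1\mathcal H'}h|\,dt_1\le Ct\sqrt{(\log L)/L}.
$$

Use this in (12) for every $j$, with $v$ ranging over the coordinate vectors and the restriction of $\bar u$. Whp, for all $t_1\le t$ and $l\ne j$,

$$
|(e^{t_1\mathcal H_0})_{lj}|+|\bar u^\top e^{t_1\mathcal H_0}e_j|\le L^{-1/2+o(1)}e^{t_1\|\mathcal H_0\|}.
\tag{13}
$$

*Diagonal entries.* If $x_0=0$, then $\phi(t)\ge e^{tm_j}\ge L^{-o(1)}$. Suppose $x_0>0$. Solving (12) gives

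$$
\phi(t)=e^{tm_j}+\int_0^t\!\!\int_0^{t_2}e^{(t-t_2)m_j}\,\big(h^\top e^{(t_2-t_1)\mathcal H'}h\big)\,\phi(t_1)\,dt_1\,dt_2 .
$$

The integrand is nonnegative, so we may restrict the integral to $t_1\in[0,1]$ and $t_2\in[t-1,t]$. There, its first and last factors are at least $e^{-2b}=L^{-o(1)}$.

By (G1) and Weyl's inequality, whp every minor $\mathcal H'$ has at least $L^{1-x_0^2-o(1)}$ eigenvalues above $E:=x_0b-C$. By independence and a chi-squared tail bound, the projection of $h$ onto the corresponding eigenspace has squared norm at least $L^{-x_0^2-o(1)}$, whp for all $j$ simultaneously. Therefore

$$
\min_j(e^{t\mathcal H_0})_{jj}\ge e^{(t-2)E}L^{-x_0^2-o(1)}=L^{x_0^2-o(1)} .
\tag{14}
$$

*The projection.* Differentiating $Pe^{t\mathcal H_0}$ and applying Duhamel's formula gives

$$
\Omega_0=e^{t\mathcal H_0}-\bar u\bar u^\top e^{t\mathcal H_0}-\int_0^te^{(t-t_1)P\mathcal H_0P}\,P\mathcal H_0\bar u\;\bar u^\top e^{t_1\mathcal H_0}\,dt_1 .
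$$

By (13), the last two terms have entries at most $L^{2x_0-1/2+o(1)}$ in absolute value. Since $2x_0-1/2<x_0^2$ for $x_0<x^*$, the proposition follows from (13) and (14). ∎

### D.2 Proof of Theorem 4.2, part 1

Pass to a subsequence with $x\to x_0\in[0,x^*)$. By (2),

$$
S=Z\Omega_0+\tau Z\Omega\Gamma P+\mathcal R,\qquad 
\mathcal R=Z(\Omega-\Omega_0)+Z\Omega\mathcal E_2+\mathcal E_1\Omega\mathcal T+\mathrm{Rem}.
$$

Given $\Omega$, the $L^2$ entries of $\tau\Omega\Gamma P$ are centered Gaussians with standard deviation at most $\tau\|\Omega\|$. Since $\tau=o(L^{-1/2})$, they are all at most $L^{2x_0-1/2+o(1)}$ in absolute value. By Proposition 7.1, in every row of $S-\mathcal R$ the correct score exceeds all others by at least $L^{x_0^2-o(1)}$. A vertex can thus be misclassified only if its row of $\mathcal R$ has norm at least $L^{x_0^2-o(1)}$.

Proposition 5.1, together with (4) and (5), gives

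$$
\|\mathcal R\|_{2\to\infty}\le\varepsilon L^{2x_0+o(1)},\qquad \|\mathcal R\|_F^2\le n\,\varepsilon^2L^{4x_0^2+o(1)} .
$$

By the second bound, the misclassified fraction is at most $\varepsilon^2L^{2x_0^2+o(1)}$. This tends to zero, because $\varepsilon^2\le L^{-1/5+o(1)}$ and $2x_0^2<3-2\sqrt2<1/5$.

If $d\ge L\log n$, then $\varepsilon\le L^{-1/2+o(1)}$. The first bound is then at most $L^{2x_0-1/2+o(1)}$, which is below the required row norm. So whp no vertex is misclassified. ∎
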